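# A Short Proof of the Comparison Theorem for Two Prediction-Correction Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** For monotone variational inequalities, He, Yuan and Zhang bounded from below the progress of one forward-backward step and of one extra-gradient step, taken with the same predictor and the same nonnegative step size. They showed that the second bound exceeds the first by at least the squared distance between the two new iterates. We give a short proof of all three inequalities. The two bounds are values of a single quadratic function, whose minimizer over the feasible set is the forward-backward iterate. After one completion of the square, both bounds follow from the same three-step chain, and their comparison needs no computation.

**Keywords:** monotone variational inequalities, prediction-correction methods, extra-gradient methods, forward-backward splitting methods

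## 1. Introduction

Let $\Omega\subseteq R^n$ be nonempty, closed and convex, and let $F:\Omega\to R^n$ be monotone, that is, $(v-w)^T(F(v)-F(w))\ge0$ for all $v,w\in\Omega$. The variational inequality VI$(\Omega,F)$ asks for a point $u^*\in\Omega$ with

$$(w-u^*)^TF(u^*)\ge 0,\quad \forall\, w\in\Omega. \tag{1.1}$$

Write $P_\Omega$ for the Euclidean projection onto $\Omega$. Given $u\in\Omega$ and $\beta>0$, Tseng's forward-backward splitting method [13] and Korpelevich's extra-gradient method [9] both compute the predictor

$$p=P_\Omega[u-\beta F(u)]. \tag{1.2}$$

Put

$$e=u-p,\qquad d=e-\beta(F(u)-F(p)),\qquad g=\beta F(p). \tag{1.3}$$

The correction with direction $h$ and step size $\alpha$ is

$$u_h=P_\Omega[u-\alpha h]. \tag{1.4}$$

The choice $h=d$ gives the general forward-backward method (FB), and $h=g$ gives the general extra-gradient method (EG). The classical methods have $\alpha=1$. For a solution $u^*$, define the progress $\Theta_h$ and the quantity $\Upsilon_h$ by

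$$\Theta_h:=\|u-u^*\|^2-\|u_h-u^*\|^2, \tag{1.5}$$

$$\Upsilon_h:=\Upsilon(\alpha)+\|u-\alpha d-u_h\|^2,\quad\text{where}\quad \Upsilon(\alpha):=2\alpha e^Td-\alpha^2\|d\|^2. \tag{1.6}$$

The main result of He, Yuan and Zhang [8, Theorems 1, 2 and 4] is that, for $\alpha\ge0$,

$$\Theta_d\ge\Upsilon_d,\qquad \Theta_g\ge\Upsilon_g,\qquad \Upsilon_g\ge\Upsilon_d+\|u_g-u_d\|^2. \tag{1.7}$$

In [8] the subscripts $d$ and $g$ are written FB and EG.

The two directions come from the projection and contraction methods of He [4] and Sun [12]. They were later studied as "geminate" or "twin" directions in general frameworks [5–7]. In [8] each inequality of (1.7) has its own proof, and the second takes a long rearrangement of inner products. The shortest earlier derivation of the second that we know follows Cai, Gu and He [1] and is written out, for a half-space variant, in [3, Lemma 3.3]. It expands and cancels two squares, splits the remaining cross term first at $p$ and then at $u$, and assembles a new square. The other two inequalities still need their own arguments.

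Our purpose is to remove these computations. We show that $\Upsilon_d$ and $\Upsilon_g$ are the values at $u_d$ and $u_g$ of one quadratic function. On $\Omega$, this function is minimized by $u_d$ and lies below the corresponding function minimized by $u_g$. These facts give all of (1.7).

The tools are known. Inequality (2.3) below is the twin-direction inequality of [5, 6], and a case of it occurs in [8, (4.14)]. Treating a projection step as the minimization of a strongly convex function is the standard three-point argument [2]. It has been applied to extra-gradient steps with $\alpha=1$; see [10] and [14, Proposition 3.1]. What we add is the use of two ordered functions to obtain both bounds and their comparison together.

Section 2 records the basic inequalities, and Section 3 introduces the quadratic functions. Section 4 proves (1.7), deduces the contraction estimate of [8] under its step-size condition, and discusses tightness. Section 5 contains some concluding remarks.

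Throughout, $F$ is monotone on $\Omega$, $u^*$ is an arbitrary solution of (1.1), and $u\in\Omega$ and $\beta>0$ are fixed.

## 2. Preliminaries

The only outside result we use is the characterization of the projection:

$$(v-P_\Omega(v))^T(w-P_\Omega(v))\le0,\quad\forall\, v\in R^n,\ w\in\Omega. \tag{2.1}$$

By the law of cosines, it is equivalent to

$$\|w-v\|^2\ge\|P_\Omega(v)-v\|^2+\|w-P_\Omega(v)\|^2,\quad\forall\, v\in R^n,\ w\in\Omega. \tag{2.2}$$

By (1.3), $d-g=(u-\beta F(u))-p$. Hence (2.1) with $v=u-\beta F(u)$ reads

$$d^T(w-p)\le g^T(w-p),\quad\forall\, w\in\Omega. \tag{2.3}$$

Since $p\in\Omega$, monotonicity and (1.1) give

$$g^T(u^*-p)\le\beta F(u^*)^T(u^*-p)\le0. \tag{2.4}$$

## 3. A common form of the two correction steps

For $h\in\{d,g\}$, define

$$q_h(w):=\|w-u\|^2+2\alpha h^T(w-p). \tag{3.1}$$

When $\alpha\ge0$, inequalities (2.3) and (2.4) say that

$$q_d\le q_g\ \text{ on }\Omega,\qquad q_g(u^*)\le\|u-u^*\|^2. \tag{3.2}$$

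Completing the square in (3.1), with $w-p=(w-u)+e$, gives

$$q_h(w)=\|w-(u-\alpha h)\|^2+2\alpha e^Th-\alpha^2\|h\|^2. \tag{3.3}$$

Thus $q_h$ is the squared distance to $u-\alpha h$ plus a constant, and (2.2) with $v=u-\alpha h$ becomes

$$q_h(w)\ge q_h(u_h)+\|w-u_h\|^2,\quad\forall\, w\in\Omega. \tag{3.4}$$

For $h=d$ the constant in (3.3) is $\Upsilon(\alpha)$. Definition (1.6) therefore reads

$$\Upsilon_d=q_d(u_d),\qquad \Upsilon_g=q_d(u_g). \tag{3.5}$$

## 4. The main theoretical result

**Theorem 1** (He, Yuan and Zhang). *For every $\alpha\ge0$,*

$$\Theta_d\ge\Upsilon_d\quad\text{and}\quad\Theta_g\ge\Upsilon_g. \tag{4.1}$$

*For every real $\alpha$,*

$$\Upsilon_g\ge\Upsilon_d+\|u_g-u_d\|^2. \tag{4.2}$$

**Proof:** Let $\alpha\ge0$ and $h\in\{d,g\}$. Using (3.2), then (3.4), then (3.2) again,

$$\|u-u^*\|^2\ \ge\ q_h(u^*)\ \ge\ q_h(u_h)+\|u_h-u^*\|^2\ \ge\ q_d(u_h)+\|u_h-u^*\|^2 .$$

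By (3.5), this is (4.1). Inequality (4.2) is (3.4) with $h=d$ and $w=u_g$. □

This completes the proof of (1.7). We next deduce the contraction estimate [8, Theorem 3]. It requires the step-size condition

$$\text{(A)}\qquad \beta\|F(u)-F(p)\|\le\nu\|u-p\|,\quad \nu\in(0,1).$$

If $e=0$, then $u$ is already a solution by (2.1), so we exclude that case.

**Theorem 2.** *Suppose that (A) holds and $e\ne0$. Then $d\ne0$ and $\tau:=e^Td/\|d\|^2>1/2$. If $\alpha=\gamma\tau$ with $\gamma\in(0,2)$, then for $h\in\{d,g\}$,*

$$\|u_h-u^*\|^2\le\|u-u^*\|^2-\gamma(2-\gamma)(1-\nu^2)\|e\|^2. \tag{4.3}$$

**Proof:** Condition (A) says that $\|e-d\|\le\nu\|e\|$. Hence

$$2e^Td-\|d\|^2=\Upsilon(1)=\|e\|^2-\|e-d\|^2\ge(1-\nu^2)\|e\|^2>0,$$

so $d\ne0$ and $\tau>1/2$. The function $\Upsilon(\alpha)=\alpha(2\tau-\alpha)\|d\|^2$ is largest at $\alpha=\tau$. By Theorem 1 and (1.6),

$$\Theta_h\ge\Upsilon(\gamma\tau)=\gamma(2-\gamma)\Upsilon(\tau)\ge\gamma(2-\gamma)\Upsilon(1),$$

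and (4.3) follows. □

The estimate in [8] has the smaller factor $(1-\nu)/2$ in place of $1-\nu^2$, so it follows from (4.3).

The bounds (4.1) are tight, as the example of [8] shows. Take $\Omega=R^2$, $F(w)=(-w_2,w_1)$ and $u^*=0$. Then $d=g$, $g^T(u^*-p)=0$, and $P_\Omega$ is the identity. Every step in the proof of Theorem 1 is therefore an equality.

A second example shows that (4.2) can be an equality with $u_g\neq u_d$, and that it orders only the lower bounds. Take

$$\Omega=R\times R_+,\quad F(w)=(1-w_2,\,w_1),\quad u^*=(0,1),\quad u=(1,0),\quad \beta=\tfrac12,\quad\alpha=1.$$

Here $F$ is monotone and (A) holds with $\nu=\frac12$. We find

$$p=(\tfrac12,0),\quad d=(\tfrac12,-\tfrac14),\quad g=(\tfrac12,\tfrac14),\quad u_d=(\tfrac12,\tfrac14),\quad u_g=(\tfrac12,0).$$

Thus $\Upsilon_d=\frac3{16}$, $\Upsilon_g=\frac14$ and $\|u_g-u_d\|^2=\frac1{16}$, whereas $\Theta_d=\frac{19}{16}>\frac34=\Theta_g$.

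## 5. Concluding remarks

The proof of Theorem 1 rests on the same geometric facts as the earlier ones, namely (2.2)–(2.4), and (4.2) is the same instance of (2.2) as in [8]. The saving lies in the two progress bounds, where the work was. They now share one proof, and the single identity (3.3) replaces all the expansions, splittings and recombinations. This assessment is based on the proofs written out in [3, 8, 14]; we have not made a line-by-line comparison with the full texts of [1, 5–7].

The functions $q_h$ also explain the form of the bounds. By (2.3) and (2.4), every solution lies in

$$\Omega_h=\{w\in\Omega \mid h^T(w-p)\le0\},\quad h\in\{d,g\},$$

and $\Omega_g\subseteq\Omega_d$. Sets like $\Omega_g$ were used by Solodov and Svaiter [11]. The function $q_h$ is the Lagrangian, with multiplier $2\alpha$, for projecting $u$ onto $\Omega_h$. In these terms, $\Upsilon(\alpha)$ is the minimum of $q_d$ over $R^n$, $\Upsilon_d$ is its minimum over $\Omega$, and $\Upsilon_g$ is its value at another point of $\Omega$.
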